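# The inertial projected forward-backward-forward algorithm under an active constraint: an exact threshold between linear convergence and universal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial projected forward-backward-forward algorithm of Cholamjiak, Cholamjiak and Kankam is known to converge when the constraint set contains an unconstrained minimizer of $f+g$. We ask what it does without this hypothesis. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let the step sizes $\alpha\in(0,1/L)$ and $\eta\in[0,2/L)$ be constant. We determine a critical modulus $\mu_*\in(0,L)$ by maximizing the real part of an explicit polynomial over five discs. If $\mu>\mu_*$ and $\eta\le 2/(L+\mu)$, the iterates converge linearly for every convex $g$, every closed convex constraint set and all sufficiently small inertia, although the limit need not be the constrained minimizer. If $\mu<\mu_*$, every smooth map sufficiently $C^2$-close to the identity is, on a ball, the iteration map of a smooth problem with linear constraints. Hence divergence and chaos occur at arbitrarily small step sizes. For $\eta=\alpha\to0$ we obtain $\mu_*\sim\alpha L^2/24$, and for $g=0$, $\eta=0$ the threshold has a closed form. For least-squares classifiers with a bounded constraint set, no threshold arises.

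*Keywords:* Forward-backward-forward algorithm, active constraint, scaled relative graph, cyclic monotonicity, universal dynamics.

*2020 MSC:* 65K05, 90C25, 47H05, 37N40.

## 1. Introduction and preliminaries

Many models in signal recovery and supervised learning minimize a data term plus a regularizer over a set of admissible points. They have the form

$$\min_{x\in\Omega}\ (f(x)+g(x)),\tag{1.1}$$

where $\Omega$ is a nonempty closed convex subset of a real Hilbert space $H$, $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. A common approach is to take one step of an unconstrained method and then project. The simplest example is

$$x^{n+1}=P_\Omega\operatorname{prox}_{\eta g}(x^n-\eta\nabla f(x^n)),\qquad \eta\in(0,2/L).$$

This iteration map is averaged, so the iterates converge weakly whenever it has a fixed point [5]. That point need not solve (1.1); see [1] for the analogous phenomenon for periodic projections.

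In 2000, Tseng [14] introduced the forward-backward-forward method, which for (1.1) reads

$$w^n=\operatorname{prox}_{\alpha g}(x^n-\alpha\nabla f(x^n)),\qquad x^{n+1}=P_\Omega\big(w^n+\alpha(\nabla f(x^n)-\nabla f(w^n))\big).\tag{1.2}$$

His convergence theorem assumes that

$$\Omega\cap\operatorname{argmin}(f+g)\ne\emptyset.\tag{1.3}$$

In 2018, Briceño-Arias and Davis [3] kept the projection and the corresponding hypothesis in their forward-backward-half forward method. In 2025, Cholamjiak, Cholamjiak and Kankam [4] placed an inertial step and a forward-backward step in front of (1.2). They proved weak convergence under (1.3) and used the algorithm to train classifiers subject to a norm bound.

Condition (1.3) says that deleting the constraint does not change the optimal value, whereas a norm bound is usually imposed because it does. This raises the following question.

*Does the algorithm of [4] still converge when the constraint is active?*

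The known proofs compare the iterates with a point fixed by both the projection and the splitting map, and such a point is no longer available. The theory of averaged operators does not apply either, because the splitting map need not be nonexpansive (Remark 2.6; compare [6]). We know of no earlier answer, even for (1.2).

The main contributions are as follows. Throughout, the step sizes are constant.

- We find a number $\rho$, depending on the step sizes, on $L$ and on the modulus $\mu$ of strong convexity of $f$, that governs the answer. If $\rho<1$ and $\eta\le2/(L+\mu)$, the algorithm converges linearly on every problem, provided that the inertia is small.
- If $\rho>1$, the algorithm without inertia reproduces, on suitable problems, the small-time maps of any compactly supported smooth flow. There is also one problem in $\mathbb R^5$ on which it fails to converge, from suitable starting points, for every vanishing inertial sequence.
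- We compute the threshold $\rho=1$ in closed form for (1.2) with $g=0$, and asymptotically as $\alpha\to0$ for general $g$.

We describe operators by discs, following the scaled relative graphs of Ryu, Hannah and Yin [11]. Lee, Yi and Ryu [9] bound Lipschitz constants by the maximum modulus of a polynomial over such sets. Here the relevant quantity is the maximum *real part*, and it gives convergence even when the splitting map is expansive. To prove this we use cyclic monotonicity along the orbit, an idea familiar from Zames–Falb multipliers [10, 15]. The closed form rests on Gustafson's angle criterion for products of positive operators [8]. Cycles on strongly convex problems are known for the heavy-ball method [7, 10], where they depend on momentum; our examples need none. The word "universal" is used in the spirit of Tao [13].

We use the following standard facts [2]. Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We say that a map $N$ has *sector* $[m,\ell]$ if

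$$\Big\|Nx-Ny-\frac{m+\ell}2(x-y)\Big\|\le\frac{\ell-m}2\|x-y\|\qquad(x,y\in H).\tag{1.4}$$

Proximal maps and projections have sector $[0,1]$; that is, they are firmly nonexpansive. For $f\in\mathcal F(\mu,L)$ and $\tau\ge0$, the map $I-\tau\nabla f$ has sector $[1-\tau L,1-\tau\mu]$. If $h$ is convex and differentiable and $z_{k+1}=z_1$, then summing the gradient inequality gives, for every $\bar z$,

$$\sum_{n=1}^k\langle\nabla h(z_n)-\nabla h(\bar z),\,z_{n+1}-z_n\rangle\le0.\tag{1.5}$$

Finally, the angle $\angle(u,v)\in[0,\pi]$ between nonzero vectors satisfies the triangle inequality.

Section 2 contains the main theorem and the computation of the threshold. Section 3 treats the classification models of [4], and Section 4 concludes.

## 2. Main theorem

Fix $L>0$, $\alpha\in(0,1/L)$ and $\eta\in[0,2/L)$. We do not assume (1.3).

**Algorithm 2.1** ([4], with constant step sizes). Given $x^0,x^1\in H$ and $\theta_n\ge0$, compute for $n\ge1$:

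**Step 1.** $y^n=x^n+\theta_n(x^n-x^{n-1})$.

**Step 2.** $z^n=\operatorname{prox}_{\eta g}(y^n-\eta\nabla f(y^n))$ and $w^n=\operatorname{prox}_{\alpha g}(z^n-\alpha\nabla f(z^n))$.

**Step 3.** $x^{n+1}=P_\Omega\big(w^n+\alpha(\nabla f(z^n)-\nabla f(w^n))\big)$.

For $\eta=0$ we put $z^n=y^n$, so that Tseng's method (1.2) is included. Define

$$N_0=I-\eta\nabla f,\qquad N_1=\operatorname{prox}_{\eta g},\qquad N_2=N_4=I-\alpha\nabla f,\qquad N_3=\operatorname{prox}_{\alpha g},$$

with $N_1=I$ if $\eta=0$. Then $x^{n+1}=P_\Omega Ty^n$, where

$$T=(I-N_2+N_4N_3N_2)N_1N_0.$$

Each $N_j$ is nonexpansive and $I-N_2=\alpha\nabla f$, so $T$ is $2$-Lipschitz.

We consider two settings. In the *composite setting*, $g$ is any proper lower semicontinuous convex function. In the *smooth setting*, $g=0$. For $f\in\mathcal F(\mu,L)$, the map $N_j$ has sector $I_j$, where

$$I_0=[1-\eta L,1-\eta\mu],\qquad I_2=I_4=[1-\alpha L,1-\alpha\mu],$$

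and $I_1=I_3=[0,1]$ in the composite setting, while $I_1=I_3=\{1\}$ in the smooth setting. If $\eta=0$, we take $I_1=\{1\}$ in both settings. Let $D_j\subset\mathbb C$ be the closed disc with diameter $I_j$, and put

$$R(\zeta)=\zeta_0\zeta_1(1-\zeta_2+\zeta_2\zeta_3\zeta_4),\qquad \rho=\rho(\mu)=\max_{\zeta\in D_0\times\dots\times D_4}\operatorname{Re}R(\zeta).$$

**Theorem 2.2.** *In either setting there is $\mu_*\in(0,L)$ such that $\rho>1$ for $0\le\mu<\mu_*$ and $\rho<1$ for $\mu_*<\mu\le L$. Moreover, the following hold.*

1. *Let $\mu_*<\mu<L$ and $\eta\le2/(L+\mu)$. For every $f\in\mathcal F(\mu,L)$, every $g$ of the setting and every nonempty closed convex $\Omega$, the map $P_\Omega T$ has a unique fixed point $\bar x$. If $\limsup_n\theta_n<(1-\rho)/4$, then $(x^n)$ converges $R$-linearly to $\bar x$. If $\theta_n\equiv0$, then*
$$\|x^n-\bar x\|^2\le\frac{\rho^{\,n-1}}{1-\rho}\|x^1-\bar x\|^2\qquad(n\ge1).$$

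2. *Let $0<\mu<\mu_*$ and $d\ge1$. Put $H=\mathbb R^{2d+1}$ and $\Omega=\mathbb R^d\times\{0\}$. There is $\varepsilon>0$ with the following property. For every $C^\infty$ map $V:\Omega\to\Omega$ with $\|V\|_{C^2}\le\varepsilon$, there are $C^\infty$ functions $f\in\mathcal F(\mu,L)$ and $g$ of the setting such that*
$$P_\Omega Tx=x+V(x)\qquad(x\in\Omega,\ \|x\|\le1).$$

Part 1 depends on the following inequality.

**Lemma 2.3.** *Let $0<\mu<L$, $\eta\le2/(L+\mu)$ and $f\in\mathcal F(\mu,L)$. For all $\bar x,x_1,\dots,x_k\in H$, with $x_{k+1}=x_1$,*

$$\sum_{n=1}^k\langle x_{n+1}-\bar x,\,Tx_n-T\bar x\rangle\le\rho\sum_{n=1}^k\|x_n-\bar x\|^2.\tag{2.1}$$

*Proof.* We work in $H^k$. Put

$$X_0=(x_n-\bar x)_n,\qquad X_{j+1}=(N_j\cdots N_0x_n-N_j\cdots N_0\bar x)_n\quad(0\le j\le4),\qquad W=X_2-X_3.$$

Let $S$ be the cyclic shift, which is an isometry, and let $Y=SX_0$. We must show that

$$\langle Y,W\rangle+\langle Y,X_5\rangle\le\rho\|X_0\|^2.$$

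Squaring and summing (1.4) shows that the same inequality holds between $X_j$ and $X_{j+1}$ in $H^k$, with sector $I_j$.

Evaluating $R$ at the right endpoints of the $I_j$ gives $\rho>0$. If $X_2=0$, then $W=X_5=0$ and we are done. So let $X_2\ne0$. Then $X_0,X_1\ne0$, and

$$\langle X_2,X_3\rangle\ge(1-\alpha L)\|X_2\|^2>0,\qquad\langle X_2,W\rangle\ge\alpha\mu\|X_2\|^2>0.$$

Whenever $X_j,X_{j+1}\ne0$, put $r_j=\|X_{j+1}\|/\|X_j\|$ and $\psi_j=\angle(X_j,X_{j+1})$. The sector inequality says that $r_je^{i\psi_j}\in D_j$. Every $D_j$ has a nonnegative centre; for $D_0$ this is the assumption on $\eta$. Therefore

$$r_je^{i\omega}\in D_j\qquad\text{whenever }|\omega|\le\psi_j.\tag{2.2}$$

Put $\zeta_2=r_2e^{i\psi_2}$ and $\varphi=\angle(X_2,W)$. Since $X_2=W+X_3$, plane geometry gives

$$1-\zeta_2=\frac{\|W\|}{\|X_2\|}e^{-i\varphi},\qquad\angle(W,X_3)=\varphi+\psi_2.$$

Apply (1.5) at the points $z_n=N_1N_0x_n$ and $\bar z=N_1N_0\bar x$ to the convex functions $\alpha f$ and $\frac12\|\cdot\|^2-\alpha f$. We obtain

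$$\langle SX_2,W\rangle\le\langle X_2,W\rangle,\qquad\langle SX_2,X_3\rangle\le\langle X_2,X_3\rangle.$$

Hence $\angle(SX_2,W)\ge\varphi$ and $\angle(SX_2,X_3)\ge\psi_2$. Moreover,

$$\angle(Y,SX_2)=\angle(X_0,X_2)\le\psi:=\psi_0+\psi_1.$$

With $\sigma=\angle(Y,W)$ and $\sigma'=\angle(Y,X_3)$, the triangle inequality now gives

$$\sigma+\psi\ge\varphi,\qquad\sigma'+\psi\ge\psi_2,\qquad\sigma+\sigma'\ge\varphi+\psi_2.$$

These inequalities say that the three intervals

$$[-\psi,\psi],\qquad[\varphi-\sigma,\varphi+\sigma],\qquad[-\psi_2-\sigma',-\psi_2+\sigma']$$

meet pairwise. So they have a common point $\gamma$. By (2.2), there are $\zeta_0\in D_0$ and $\zeta_1\in D_1$ with $\zeta_0\zeta_1=r_0r_1e^{i\gamma}$. Since $|\gamma-\varphi|\le\sigma\le\pi$,

$$\langle Y,W\rangle\le\|X_0\|\|W\|\cos(\gamma-\varphi)=\|X_0\|^2\operatorname{Re}[\zeta_0\zeta_1(1-\zeta_2)].\tag{2.3}$$

Suppose that $X_4\ne0$. Then $X_5\ne0$ because $\alpha L<1$, and

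$$|\gamma+\psi_2|\le\sigma'\le\angle(Y,X_5)+\psi_3+\psi_4.$$

So there is $\delta$ with $|\delta|\le\psi_3+\psi_4$ and $|\gamma+\psi_2+\delta|\le\angle(Y,X_5)$. By (2.2), choose $\zeta_3\in D_3$ and $\zeta_4\in D_4$ with $\zeta_3\zeta_4=r_3r_4e^{i\delta}$. Then

$$\langle Y,X_5\rangle\le\|X_0\|\|X_5\|\cos(\gamma+\psi_2+\delta)=\|X_0\|^2\operatorname{Re}[\zeta_0\zeta_1\zeta_2\zeta_3\zeta_4].\tag{2.4}$$

If $X_4=0$, then $X_5=0$ and $0\in D_3$, so the same bound holds with $\zeta_3=0$. Adding (2.3) and (2.4) proves the lemma. □

*Proof of Theorem 2.2.* We first record that

$$|R(\zeta)|\le1-\alpha\mu\zeta_2<1\qquad\text{if }\mu>0\text{ and }\zeta_2\text{ is real}.\tag{2.5}$$

This follows from $0<\zeta_2<1$, $|\zeta_4|\le1-\alpha\mu$ and $|\zeta_0|,|\zeta_1|,|\zeta_3|\le1$.

**Existence of $\mu_*$.** The function $\rho$ is continuous and nonincreasing on $[0,L]$, and $\rho(L)<1$ by (2.5). For $\mu=0$, take $\zeta_0=\zeta_1=\zeta_3=1$, so that $R=1-(1-\zeta_4)\zeta_2$. The number $1-\zeta_4$ can have any argument in $(-\pi/2,\pi/2)$, and $\zeta_2$ can have a positive argument. Hence their product can have negative real part, and $\rho(0)>1$.

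Suppose that $\rho(\mu)=\rho(\mu')=1$ with $\mu<\mu'$. A maximizer $\zeta$ for $\mu'$ is then also a maximizer for $\mu$. The function $R$ is affine in $\zeta_2$, with slope $\zeta_0\zeta_1(\zeta_3\zeta_4-1)\ne0$. So $\zeta_2$ lies on the boundary of $D_2(\mu)$, which meets $D_2(\mu')$ only at $1-\alpha L$. This contradicts (2.5). Thus $\rho=1$ at exactly one point $\mu_*$.

**Proof of part 1.** By (2.1) with $k=1$, the Lipschitz map $G=I-T$ is $(1-\rho)$-strongly monotone. For every $\tau>0$, the maps $P_\Omega T$ and $P_\Omega(I-\tau G)$ have the same fixed points, and the second is a contraction for small $\tau$. Hence $\bar x$ exists and is unique.

Put $e_n=\|x^n-\bar x\|$. Since $P_\Omega$ is firmly nonexpansive and $T$ is $2$-Lipschitz,

$$e_{n+1}^2\le\langle x^{n+1}-\bar x,Tx^n-T\bar x\rangle+2\theta_ne_{n+1}(e_n+e_{n-1}).$$

Apply (2.1) to the cycle $x^m,\dots,x^k,\bar x$. The two terms involving the last point vanish. If $\theta_n\le\theta$ for all $n\ge m$, we obtain

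$$\sum_{n=m+1}^ke_n^2\le\rho\sum_{n=m}^ke_n^2+4\theta\sum_{n=m-1}^ke_n^2.\tag{2.6}$$

By assumption, we can choose $\theta$ with $q=\rho+4\theta<1$ so that (2.6) holds for all large $m$. Then

$$(1-q)\sum_{n=m+1}^ke_n^2\le q(e_{m-1}^2+e_m^2).$$

So $E_m=\sum_{n\ge m}e_n^2$ is finite, and $E_{m+1}\le qE_{m-1}$ for all large $m$. This is $R$-linear convergence. If $\theta_n\equiv0$, then $E_{m+1}\le\rho E_m$ for all $m\ge1$. Hence $E_1\le e_1^2/(1-\rho)$, and the stated estimate follows.

**Proof of part 2.** The idea is to make the algorithm evaluate $\nabla f$ in three distant regions, where the Hessians can be prescribed independently.

*Step 1: five symmetric matrices.* Consider the product of the interiors of the $D_j$, where a disc equal to $\{1\}$ is kept as it is. This convex set contains a point with $\operatorname{Re}R>1$ and, by (2.5), a point with $\operatorname{Re}R<1$. So it contains a point $\zeta$ with $\operatorname{Re}R(\zeta)=1$. All coordinates of $\zeta$ are nonzero.

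Identify $\mathbb R^2$ with $\mathbb C$. Put $a_0=e:=1$ and $a_{j+1}=\zeta_ja_j$. With $c_j$ the centre of $D_j$, define

$$M_jv=c_jv+(\zeta_j-c_j)\frac{a_j}{\overline{a_j}}\,\overline v.$$

This is a symmetric real-linear map with eigenvalues $c_j\pm|\zeta_j-c_j|$, and $M_ja_j=a_{j+1}$. Its spectrum lies in the interior of $I_j$, unless $I_j=\{1\}$, in which case $M_j=I$. Put $a=a_2$ and $h=(I-M_3M_4)e$. Then

$$1=\langle e,a_2-a_3+a_5\rangle=\langle e,a\rangle-\langle h,M_2a\rangle.\tag{2.7}$$

We claim that $a$ and $h$ are linearly independent. Since $\|h-e\|<1$, we have $h\ne0$ and

$$0<\langle h,M_2h\rangle<\|h\|^2<2\langle e,h\rangle.$$

If $a=th$, then (2.7) gives

$$1=t\big(\langle e,h\rangle-\langle h,M_2h\rangle\big)<|t|\langle e,h\rangle=|\langle e,a\rangle|\le1,$$

which is impossible. Choose a unit vector $\nu\perp a$. Then $\beta:=\langle h,\nu\rangle\ne0$.

*Step 2: localized quadratics.* Let $B$ be a symmetric operator on $H$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\tau\in(0,1)$, put

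$$b_B(p)=\chi_\tau(p)\cdot\tfrac12\langle p,Bp\rangle,\qquad\chi_\tau(p)=\chi\big(\tau\log(\|p\|/3)\big),\qquad\chi_\tau(0)=1.$$

This function is smooth, has compact support, and equals $\frac12\langle p,Bp\rangle$ for $\|p\|\le3$. The first two derivatives of $\chi_\tau$ are $O(\tau/\|p\|)$ and $O(\tau/\|p\|^2)$. Therefore, uniformly in $p$,

$$\nabla^2b_B(p)=\chi_\tau(p)B+O(\tau).\tag{2.8}$$

*Step 3: gluing.* Write $H=(\mathbb R^2\otimes\mathbb R^d)\oplus\mathbb Ru$ with $\|u\|=1$, and identify $x\in\Omega$ with $e\otimes x$. A $2\times2$ matrix acts on the first tensor factor and annihilates $u$.

Choose $c\in(\mu,L)$ with $\eta c\ne1$. Let $\kappa=1$ in the composite setting and $\kappa=0$ in the smooth setting. For $\Lambda>0$, put

$$f_0(p)=\frac c2\|p\|^2-\Lambda\langle p,u\rangle,\qquad g_0(p)=\frac\kappa2\|p\|^2.$$

For this pair and the input $y=0$, Step 2 of Algorithm 2.1 produces

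$$\bar z=\frac{\eta\Lambda}{1+\eta\kappa}u,\qquad\bar w=\frac{(1-\alpha c)\bar z+\alpha\Lambda u}{1+\alpha\kappa},\qquad\bar w-\bar z=\frac{\alpha\Lambda(1-\eta c)}{(1+\alpha\kappa)(1+\eta\kappa)}u.$$

So the distances between $0$, $\bar z$ and $\bar w$ are positive multiples of $\Lambda$, except that $\bar z=0$ when $\eta=0$. Define

$$F_0=\frac{I-M_0}\eta,\quad F_2=\frac{I-M_2}\alpha,\quad F_4=\frac{I-M_4}\alpha,\quad G_1=\frac{M_1^{-1}-I}\eta,\quad G_3=\frac{M_3^{-1}-I}\alpha,$$

and

$$f_1=f_0+b_{F_0-cI}+b_{F_2-cI}(\cdot-\bar z)+b_{F_4-cI}(\cdot-\bar w),$$

$$g=g_0+b_{G_1-\kappa I}(\cdot-\bar z)+b_{G_3-\kappa I}(\cdot-\bar w).$$

Here the terms with $F_0$ and $G_1$ are omitted if $\eta=0$, and $g=0$ in the smooth setting.

The $F_j$ have spectrum in $(\mu,L)$, and the $G_j$ are positive definite. Take $\tau$ small, and then $\Lambda$ so large that terms with different centres have disjoint supports. By (2.8), $g$ is convex, and the spectra of $\nabla^2f_1$ lie in a fixed compact subinterval of $(\mu,L)$. Each added term has zero gradient at its centre. Hence the orbit of $y=0$ through the maps $N_j$ is unchanged, and it stays in $\mathbb Ru$.

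*Step 4: inserting $V$.* Every $p\in H$ can be written uniquely as $p=a\otimes\xi+\nu\otimes\xi'+tu$. Let $\chi_*$ be a smooth function that equals $1$ for $\|p\|\le2$ and $0$ for $\|p\|\ge3$. Put

$$b(p)=\frac{\chi_*(p)}{\alpha\beta}\langle\xi',V(\xi)\rangle,\qquad f=f_1+b(\cdot-\bar z).$$

We have $\|\nabla^2b\|\le C\|V\|_{C^2}$ with $C$ independent of $V$. So $f\in\mathcal F(\mu,L)$ if $\varepsilon$ is small. We also require $\varepsilon\le|\beta|$. For $\|x\|\le1$,

$$\alpha\nabla b(a\otimes x)=r:=\beta^{-1}\nu\otimes V(x),\qquad\|r\|\le1.$$

Now apply $N_0,\dots,N_4$ in turn to $e\otimes x$. The displacements from the orbit of Step 3 are

$$a_1\otimes x,\qquad a_2\otimes x,\qquad a_3\otimes x-r,\qquad a_4\otimes x-M_3r,\qquad a_5\otimes x-M_4M_3r.$$

Indeed, all of them have norm at most $2$, so $\nabla f_1$ and $\nabla g$ are evaluated where they are affine with the prescribed linear parts. For the proximal steps we use the optimality condition together with $(I+\eta G_1)M_1=(I+\alpha G_3)M_3=I$. It follows that

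$$T(e\otimes x)\in(a_2-a_3+a_5)\otimes x+(I-M_4M_3)r+\mathbb Ru.\tag{2.9}$$

By (2.7) and $\langle e,(I-M_4M_3)\nu\rangle=\beta$, the projection of this point onto $\Omega$ is $x+V(x)$. □

**Corollary 2.4.** *Let $0<\mu<\mu_*$. In either setting, the following hold for suitable $C^\infty$ functions $f\in\mathcal F(\mu,L)$ and $g$ and a linear subspace $\Omega$.*

1. *Let $(\phi_\tau)$ be the flow of a $C^\infty$ vector field with compact support in the open unit ball of $\mathbb R^d$. For every sufficiently small $\tau>0$, there is a problem in $\mathbb R^{2d+1}$ on which Algorithm 2.1 with $\theta_n\equiv0$ reads $x^{n+1}=\phi_\tau(x^n)$ on that ball.*
2. *There is one problem in $\mathbb R^5$ such that, for every nonnegative sequence $\theta_n\to0$ and all sufficiently small $x^0=x^1\in\Omega\setminus\{0\}$, the sequence $(x^n)$ is bounded and does not converge.*

*Proof.* Part 1 follows from Theorem 2.2, since $\|\phi_\tau-I\|_{C^2}=O(\tau)$.

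For part 2, identify $\Omega=\mathbb R^2$ with $\mathbb C$. For small $\tau>0$, Theorem 2.2 and a cutoff realize the map

$$\Phi(x)=e^{i\tau}\big(1+\tau(\tfrac14-|x|^2)\big)x$$

on the unit disc. Its only fixed point there is $0$. The function $s(r)=r(1+\tau(\frac14-r^2))$ increases on $[0,1]$, satisfies $s(r)>r$ on $(0,\frac12)$, and has $\frac14<s(1)<1$. Choose $n_0$ such that, for $n\ge n_0$,

$$(1+2\theta_n)s(1)\le1,\qquad 2\theta_n\le\tfrac14,\qquad s(\tfrac14-2\theta_n)\ge\tfrac14.$$

Put $r_n=|x^n|$. If $r_0=r_1>0$ is small enough, then $r_n<\frac14$ and $|y^n|\le1$ for $n\le n_0$. By induction, $r_n\le s(1)$, $|y^n|\le1$ and $r_{n+1}=s(|y^n|)$ for all $n\ge1$.

We show by induction that $r_n\ge\min\{r_{n-1},\frac14\}$. This is clear for $n=1$. If $r_n\ge r_{n-1}$, then $|y^n|\ge r_n$, so $r_{n+1}\ge s(r_n)\ge\min\{r_n,\frac14\}$. If $r_n<r_{n-1}$, the induction hypothesis gives $r_n\ge\frac14$. Then $n>n_0$, and $r_{n+1}\ge s(\frac14-2\theta_n)\ge\frac14$.

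Thus $r_n\ge r_1>0$ for all $n$. A limit of $(x^n)$ would be a nonzero fixed point of $\Phi$, and there is none. □

Taking for $(\phi_\tau)$ a flow in $\mathbb R^3$ with a horseshoe gives an iteration with positive topological entropy in $\mathbb R^7$. Since $\mu_*>0$ for all admissible step sizes, no step-size condition in terms of $L$ alone can replace (1.3), even when $g=0$.

We next compute the threshold.

**Theorem 2.5.**

1. *In the smooth setting with $\eta=0$ and $0<\mu<L$, the number $\rho-1$ has the sign of $\alpha-\alpha_*$, where*
$$\alpha_*=\frac{4\sqrt{\mu L}}{(L+\mu)\big(L-\mu+2\sqrt{\mu L}\big)}.$$

2. *In the composite setting, fix $\bar\lambda\in(0,2)$. As $\alpha L\to0$, uniformly for $0\le\eta L\le\bar\lambda$,*
$$\mu_*=\big(1+O(\sqrt{\alpha L})\big)\,C\,\frac{\alpha^2L^2}{\alpha+\eta},\qquad C=\begin{cases}\dfrac{4-\eta L}{16(3-\eta L)},&\eta>0,\\[2mm]\dfrac1{16},&\eta=0.\end{cases}$$
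*In particular, $\mu_*\sim\alpha L^2/24$ for $\eta=\alpha$, and $\mu_*\sim\alpha L^2/16$ for Tseng's method (1.2).*

*Proof.* 1. Here $R=1-(1-\zeta_4)\zeta_2$. Both factors of the product are nonzero. Their arguments fill the intervals $[-\omega_1,\omega_1]$ and $[-\omega_2,\omega_2]$, where $\omega_1,\omega_2\in(0,\pi/2)$ satisfy

$$\sin\omega_1=\frac{L-\mu}{L+\mu},\qquad\sin\omega_2=\frac{\alpha(L-\mu)}{2-\alpha(L+\mu)}.$$

So $\rho-1$ has the sign of $\omega_1+\omega_2-\pi/2$, which is the sign of $\sin\omega_2-\cos\omega_1$. Since $\cos\omega_1=2\sqrt{\mu L}/(L+\mu)$, solving for $\alpha$ gives the claim.

2. By scaling, let $L=1$. Assume that $(\alpha+\eta)\mu\le\alpha^2$, so that $\mu\le\alpha$. All constants below depend only on $\bar\lambda$. The indices $j,k$ run over $\{0,1,3,4\}$, or over $\{3,4\}$ if $\eta=0$.

Let $b_j$ be the right endpoint of $I_j$, and write $\zeta_j=b_j(1-d_j)$ with $d_j=s_j+it_j$. Then $\zeta_j\in D_j$ means $|d_j|^2\le\lambda_js_j$, where

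$$\lambda_0=\frac{\eta(1-\mu)}{1-\eta\mu},\qquad\lambda_1=\lambda_3=1,\qquad\lambda_4=\frac{\alpha(1-\mu)}{1-\alpha\mu}.$$

For small $\alpha$, these numbers are bounded away from $2$. Put $s=\sum s_j$ and $\zeta_2=1-p$. Then $|d_j|^2\le2s$ and $|p|\le\alpha$, and $\operatorname{Im}p$ ranges over $[-\alpha(1-\mu)/2,\ \alpha(1-\mu)/2]$.

Evaluating $R$ at the right endpoints gives

$$\rho\ge1-(\alpha+\eta)\mu\ge1-\alpha^2.\tag{2.10}$$

On the other hand, $|R|\le\alpha+\prod|1-d_j|$ and $|1-d_j|^2\le1-(2-\lambda_j)s_j$. So every maximizer has $s=O(\alpha)$. For such points, multiplying out gives

$$R=\prod_j(1-d_j)-(\alpha+\eta)\mu+p(d_3+d_4)+O(\alpha^3+\alpha^2\sqrt s+\alpha s),$$

and hence

$$\operatorname{Re}R=1-(\alpha+\eta)\mu-s-\sum_{j<k}t_jt_k-(\operatorname{Im}p)(t_3+t_4)+O(\alpha^{5/2}+\alpha^{1/2}s).\tag{2.11}$$

We have

$$s+\sum_{j<k}t_jt_k\ge s-\frac12\sum t_j^2\ge\sum\Big(1-\frac{\lambda_j}2\Big)s_j,$$

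which is at least a fixed positive multiple of $s$. Comparing (2.10) with (2.11), we find $s=O(\alpha^{5/2}+\alpha\sqrt s)$ at a maximizer. So $s=O(\alpha^2)$, and the error in (2.11) is $O(\alpha^{5/2})$.

Put $\gamma_j=\lambda_j/(2-\lambda_j)$, with $\gamma_0=\gamma_1=0$ if $\eta=0$. Since $s_j\ge t_j^2/\lambda_j$, (2.11) gives $\rho\le1-(\alpha+\eta)\mu+\Gamma+O(\alpha^{5/2})$, where

$$\Gamma=\max_t\Big\{\frac\alpha2(t_3+t_4)-\frac12\Big(\sum t_j\Big)^2-\frac12\sum\frac{t_j^2}{\gamma_j}\Big\}=\frac{\alpha^2}8\cdot\frac{(\gamma_3+\gamma_4)(1+\gamma_0+\gamma_1)}{1+\gamma_0+\gamma_1+\gamma_3+\gamma_4}.$$

The last equality is the Sherman–Morrison formula, which also shows that the optimal $t$ satisfies $t_j=O(\alpha\lambda_j)$. We may therefore choose $d_j$ on the boundary of its disc with $\operatorname{Im}d_j=t_j$ and $s_j=t_j^2/\lambda_j+O(\alpha^4)$. Together with $\operatorname{Im}p=-\alpha(1-\mu)/2$, this gives the matching lower bound in (2.11).

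Finally, $\gamma_3=1$ and $\gamma_4=O(\alpha)$. For $\eta>0$ we also have $\gamma_1=1$ and $\gamma_0=\eta/(2-\eta)+O(\alpha)$. Thus $\Gamma=C\alpha^2+O(\alpha^3)$, and

$$\rho=1-(\alpha+\eta)\mu+C\alpha^2+O(\alpha^{5/2}).$$

Since $\frac1{16}\le C\le\frac18$, the root $\mu_*$ lies in the range considered and has the stated form. □

**Remark 2.6.** The gluing in the proof of Theorem 2.2 works for any $\mu\in(0,L)$ and any point $\zeta$ with $\zeta_0\ne0$ in the convex set of Step 1. With $f=f_1$, formula (2.9) becomes

$$T(e\otimes x)-T(0)=R(\zeta)\otimes x,\qquad P_\Omega Tx=\operatorname{Re}R(\zeta)\,x\qquad(\|x\|\le1).$$

This has two consequences. First, the convergence factor $\sqrt\rho$ in Theorem 2.2(1) cannot be replaced by any number below $\rho$.

Second, Theorem 2.2(1) does not follow from nonexpansiveness of $T$. In the case of Theorem 2.5(1) with $\mu=\mu_*$, a maximizer has $\operatorname{Re}R=1$ and $R\ne1$, so $|R|>1$. Hence $T$ can be expansive for slightly larger $\mu$, where the algorithm converges linearly.

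## 3. Application to data classification

The constrained extreme learning machines M3 and M4 of [4] use $f(x)=\|Ax-b\|^2$, with $g=\lambda\|x\|_1$ or $g=\lambda\|x\|_2^2$, and a norm ball $\Omega$, which we take to be closed. Here $A$ is the hidden-layer matrix and $L=2\|A\|^2$. If the ball is too small to contain an unconstrained minimizer, then (1.3) fails. Nevertheless, these models have no threshold, because the Hessian of $f$ is constant.

**Theorem 3.1.** *Let $f(x)=\|Ax-b\|^2$, let $g$ be proper, convex and lower semicontinuous, and let $\Omega$ be nonempty, bounded, closed and convex. If $\alpha\in(0,1/L)$, $\eta\in[0,2/L)$ and $\sum\theta_n<\infty$, then the sequence generated by Algorithm 2.1 converges weakly to a fixed point of $P_\Omega T$.*

*Proof.* Put $M=I-2\alpha A^*A$, so that $0\le M\le I$. Consider two inputs of the map $I-N_2+N_4N_3N_2$. Let $z$ be their difference, $w$ the difference of their images under $N_3N_2$, and $q$ the difference of the outputs. Then $q=(I-M)z+Mw$. Since $N_3$ is firmly nonexpansive, $\langle w,Mw\rangle\le\|w\|^2\le\langle w,Mz\rangle$. Hence

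$$\|q\|^2=\langle z,(I-M)z\rangle+\langle w,Mw\rangle-\langle z-w,M(I-M)(z-w)\rangle\le\langle z,q\rangle.$$

So this map is firmly nonexpansive, and $U=P_\Omega T$ is averaged as a composition of averaged maps. It has a fixed point by the Browder–Göhde–Kirk theorem [2]. For $n\ge3$,

$$\|x^{n+1}-Ux^n\|\le\theta_n\operatorname{diam}\Omega.$$

By [5], if $U$ is averaged and has a fixed point, then every sequence with $\sum\|x^{n+1}-Ux^n\|<\infty$ converges weakly to a fixed point of $U$. □

The firm nonexpansiveness used here reflects a known fact: for quadratic $f$, Tseng's step is a gradient step on the forward-backward envelope, which is then convex [12]. We also note that the value $\alpha=0.9/\|A\|^2$ reported in the experiments of [4] equals $1.8/L$. It lies outside the range of both their theorem and ours.

For M4 with $\lambda>0$ the limit can be described explicitly. Let $x_u$ be the unconstrained minimizer and $Q=2A^*A$. Then $Tx=x_u+J(x-x_u)$, where

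$$J=\Big(I-M+\frac{M^2}{1+2\alpha\lambda}\Big)\frac{I-\eta Q}{1+2\eta\lambda}$$

is symmetric with $\|J\|<1$. The fixed point of $P_\Omega T$ is therefore the projection of $x_u$ onto $\Omega$ in the metric $I-J$. The solution of (1.1) is the projection of $x_u$ in the metric $Q+2\lambda I$. Since

$$I-J=(\alpha+\eta)(Q+2\lambda I)+O((\alpha+\eta)^2),$$

the two metrics are in general proportional only to first order in the step sizes.

Suppose instead that the squared loss is replaced by the binary cross-entropy of the sigmoid outputs, summed over the samples, plus $\frac\mu2\|x\|^2$. Then $f\in\mathcal F(\mu,L)$ with $L=\mu+\|A\|^2/4$, and Theorem 3.1 no longer applies. For $\eta=\alpha$ and small inertia, Theorem 2.2 gives linear convergence for every regularizer and every constraint set as soon as $\rho<1$. As $\mu/L\to0$, this allows step sizes up to $(24+o(1))\mu/L^2$. The constant is optimal over $\mathcal F(\mu,L)$; we do not claim that it is optimal for this particular loss.

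## 4. Conclusion

We studied the inertial projected forward-backward-forward algorithm with constant step sizes, without assuming that the constraint set contains an unconstrained minimizer. On strongly convex problems its worst-case behaviour is governed by the number $\rho$. If $\rho<1$ and $\eta\le2/(L+\mu)$, it converges linearly for small inertia, to a point that need not solve (1.1). If $\rho>1$, its iteration map can be any smooth map sufficiently close to the identity on a ball. Two cases are not decided here: the boundary $\rho=1$, and the case $\rho<1$ with $2/(L+\mu)<\eta<2/L$. The second does not arise when $\eta\le1/L$.
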